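# Reachable Sets of Multi-Affine Fractional Systems with Free Delays in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the reachable set of a Caputo control system in a Hilbert space whose nonlinearity is affine in each of several strictly delayed states. The delay arguments are analytic, increasing and zero at the initial time. They are also free, meaning that their compositions are pairwise distinct. Suppose that the order is irrational, the data are analytic, and the linear operator is bounded or nonnegative self-adjoint. Then, for all but countably many terminal times, the closure of the reachable set is an affine subspace, and its finite-dimensional projections are reached exactly. We also obtain a nonlinear Kalman condition for global approximate controllability, which is necessary as well as sufficient for autonomous homogeneous nonlinearities of degree at least two. Neither a bounded nonlinearity nor a controllable linear part is required. The affine structure can fail at every rational order, and also for commuting delays. Two diffusion equations with a scalar control illustrate the results.

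## 1. Introduction

This paper determines which states can be reached by the fractional multi-delay system

$$
{}^{C}D^{\alpha}_t u(t)+Au(t)=F\big(t,u(\delta_1(t)),\dots,u(\delta_p(t))\big)+\sum_{j=1}^qB_j\,\mu(\sigma_j(t)) \tag{1.1}
$$

with the initial condition

$$
u(0)=u_0. \tag{1.2}
$$

Here $0<\alpha\le1$ and $t\in J=[0,a]$. The state $u$ and the control $\mu$ take values in real Hilbert spaces $H$ and $U$, and $-A$ generates a $C_0$-semigroup $Q(t)$ on $H$. The nonlinearity is *multi-affine*:

$$
F(t,x_1,\dots,x_p)=\sum_{S\subset\{1,\dots,p\}}F_S(t)[x_i]_{i\in S},
$$

where each $F_S(t)$ is multilinear and may contain unbounded operators. Every polynomial nonlinearity takes this form once each factor is given its own delay.

Debbouche and Torres [8] studied systems of type (1.1) with a general $F$ and a nonlocal condition. Their example has the delay arguments $\sin(t/k)$, $k=1,2,\dots$. Their controllability theorem assumes a compact semigroup, a uniformly bounded $F$, and an approximately controllable linear part. The nonlinearity is likewise treated as a perturbation of a controllable linear system in [15,17,20]. For a recent survey of nonlocal control problems, see [7]. Such arguments give no information when the linear part is uncontrollable, although the nonlinearity may then be the very term that spreads the effect of the control.

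For first-order equations without delay, this effect is the subject of geometric control. Jurdjevic and Kupka [13] characterized controllability for homogeneous polynomial drifts of odd degree. Saturation methods carry the idea over to partial differential equations [1,4,10,18,21]. They rely on odd degree or on special cancellations, because a square pushes in one direction only. For general polynomial systems, deciding small-time local controllability is NP-hard [14].

Delays can improve nonlinear controllability, as Califano, Li and Moog observed [5]. Califano and Moog [6] characterized accessibility for finite-dimensional first-order systems with constant delays. Accessibility, however, is in general much weaker than controllability.

We show that fractional memory and delays of the kind used in [8] together remove every nonlinear obstruction to controllability. The essential property of these delays is *freeness*: different compositions give different functions. We use smooth controls that vanish near $t=0$. We assume that the delays are free, that the coefficients and the uncontrolled solution are analytic in time and smooth with respect to $A$, and that $a$ avoids a countable set determined by the delays. The precise hypotheses are (H$_1$)–(H$_3$) below. The results are as follows.

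1. Let $\alpha$ be irrational. Let $A$ be bounded, or nonnegative self-adjoint with spatially analytic data (hypothesis (H$_4$)). Then **the closure of the reachable set is an affine subspace** (Theorem 3.7). The system is therefore approximately controllable unless some nonzero linear functional of $u(a)$ is independent of the control. In finite dimension the reachable set itself is affine, so accessibility is equivalent to global exact controllability.

2. For irrational $\alpha$, the system is approximately controllable if the ranges of the $B_j$ generate a dense subspace under $A$ and the autonomous leading terms of $F$. Under (H$_4$) this condition is also necessary for controllability from rest when all terms are leading (Theorem 3.9). That case includes every autonomous homogeneous $F$ of degree at least two, whether the degree is odd or even.

3. The first conclusion fails for some finite-dimensional system at every rational order, including $\alpha=1$. It also fails at every order if commuting delays are allowed (Theorem 3.10).

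The proof expands $u(a)$ in a Volterra series (compare [3]) and tests one term with oscillating controls of independent frequencies (compare [16]). The response of that term has a branch point where the frequencies sum to zero, while the responses of the competing terms are analytic there. A Noetherian argument then cancels all competing terms and preserves the chosen one. Branch points of irrational order have been used for linear inverse source problems by Janno and Kian [12]; see also [11]. The passage from uniform approximation to exact control of projections follows [1,21].

Section 2 collects the fractional calculus and the auxiliary lemmas. Section 3 contains the existence and controllability theorems, and Section 4 treats two examples.

## 2. Preliminaries

Let $H_k=D(A^k)$ with the graph norm, and let $\mathcal D=\bigcap_kH_k$. Spaces and multilinear maps are complexified when needed. Complex powers are principal values.

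**Definition 2.1.** For $\beta>0$, the fractional integral is
$$
I^\beta f(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}f(s)\,ds .
$$
The Caputo derivative is ${}^CD^\alpha_tf=\frac d{dt}I^{1-\alpha}(f-f(0))$, where $I^0$ is the identity.

Let $S_\alpha(t)$ and $K(t)$ be the operator families with Laplace transforms $z^{\alpha-1}(z^\alpha+A)^{-1}$ and $(z^\alpha+A)^{-1}$. Put
$$
\mathcal Kf(t)=\int_0^tK(s)f(t-s)\,ds .
$$

**Definition 2.2.** A continuous function $u$ is a *mild solution* of (1.1)–(1.2) if $u=S_\alpha(\cdot)u_0+\mathcal Kf$, where $f$ is the right-hand side of (1.1).

The following facts are standard. For (1) and (2) see [2,22], and for the bounds in (4) see [19, Theorems 1.5 and 1.6]. Item (3) is checked by Laplace transformation.

**Lemma 2.3.**

1. *The families $S_\alpha(t)$ and $t^{1-\alpha}K(t)$ are strongly continuous, are bounded on bounded intervals, and commute with $A$.*
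2. *If $\alpha<1$, they extend holomorphically to a sector $|\arg t|<\theta_0$ and are bounded on its bounded subsets.*
3. *On $C(J,\mathcal D)$ one has, for every $N$,*
$$
\mathcal K=\sum_{k=1}^N(-A)^{k-1}I^{k\alpha}+\mathcal K(-A)^NI^{N\alpha}. \tag{2.1}
$$
4. *If $\alpha<1$ and $A=A^*\ge0$, then $K(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha A)$, where $E_{\alpha,\alpha}(z)=\sum_{k\ge0}z^k/\Gamma(k\alpha+\alpha)$. Moreover, $E_{\alpha,\alpha}(N^\alpha)\le C^N$ for $N\ge1$, and*
$$
|E_{\alpha,\alpha}(-z)|\le C(1+|z|)^{1/\alpha}\quad\text{on }\ \Sigma=\{|\arg z|\le\pi(1-\alpha/2)\}.
$$

Items (1) and (2) hold for $C_0$-semigroups on any Banach space.

The next lemma is Erdélyi's endpoint expansion [9, §2.8], applied in each variable in turn.

**Lemma 2.4.** *Let $h$ be a smooth, compactly supported function on $[0,\infty)^n$ with values in a Banach space, and let $\sum h_{\mathbf m}r^{\mathbf m}$ be its Taylor series at $0$. Let $\beta_l>0$ and $\omega_l\in\mathbb R\setminus\{0\}$. As $\lambda\to+\infty$,*
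$$
\int h(r)\prod_lr_l^{\beta_l-1}e^{-i\lambda\omega_lr_l}\,dr\sim\sum_{\mathbf m}h_{\mathbf m}\prod_l\Gamma(\beta_l+m_l)(i\lambda\omega_l)^{-\beta_l-m_l},
$$
*uniformly for $h$ in $C^\infty$-bounded sets with a common compact support.*

This expansion may be differentiated termwise in $\omega$. Indeed, on both sides $\partial/\partial\omega_l$ raises $\beta_l$ by one and multiplies by $-i\lambda$.

For $0<\tau<a$, let $\mathcal X_\tau$ be the space of smooth functions $J\to\mathcal D$ that vanish on $[0,\tau]$, equipped with all the norms of $C^r(J,H_k)$. On $\mathcal X_\tau$, the operators $I^\beta$ and $\mathcal K$ commute with $d/dt$ and with $A$. They are therefore bounded in each of these norms.

**Definition 2.5.** Let $Z\subset J$ be a compact interval, possibly empty, and let $\varphi$ be real and smooth near $Z$. A family $f_\lambda\in\mathcal X_\tau$ is a *wave of order $d$ with phase $\varphi$ on $Z$* if
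$$
f_\lambda\sim e^{i\lambda\varphi}\sum_{n\ge0}\lambda^{d_n}h_n,\qquad d\ge d_0>d_1>\dots\to-\infty,
$$
where the $h_n\in\mathcal X_\tau$ are supported in $Z$. This means that, for each norm and each $N$, all sufficiently long partial sums differ from $f_\lambda$ by $O(\lambda^{-N})$.

Such a wave is $O(\lambda^{d+r})$ in $C^r(J,H_k)$ for every $k$. At points outside $Z$ it is $O(\lambda^{-\infty})$.

**Lemma 2.6.** *Suppose in addition that $\varphi'\ne0$ on $Z$. Then $I^\beta f_\lambda$ and $\mathcal Kf_\lambda$ are waves with phase $\varphi$ on $Z$, of orders $d-\beta$ and $d-\alpha$. Moreover, $\mathcal Kf_\lambda\sim\sum_{k\ge1}(-A)^{k-1}I^{k\alpha}f_\lambda$.*

*Proof.* Extend $\varphi|_Z$ to a diffeomorphism of $\mathbb R$. The substitution $r=|\varphi(t)-\varphi(s)|$ gives
$$
I^\beta(e^{i\lambda\varphi}h_n)(t)=e^{i\lambda\varphi(t)}\int_0^\infty r^{\beta-1}e^{\mp i\lambda r}h(t,r)\,dr ,
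$$
with $h$ smooth and compactly supported in $J\times[0,\infty)$. The Taylor coefficients of $h$ at $r=0$ are linear combinations of derivatives of $h_n$ at $t$, so they are supported in $Z$. Lemma 2.4, applied to $h$ and its $t$-derivatives, proves the claim for $I^\beta$.

The last term of (2.1), applied to $f_\lambda$, is then $O(\lambda^{d+r-N\alpha})$ in $C^r(J,H_k)$. This proves the claims for $\mathcal K$. ∎

The last lemma of this section separates a branching function from finitely many analytic ones. Given one-variable polynomials $P_1,\dots,P_n$ and a set $\Lambda\subset L=\{1,\dots,n\}$, write $P_\Lambda=\prod_{l\in\Lambda}P_l(\partial/\partial\omega_l)$.

**Lemma 2.7.** *Let $x=\omega_1+\dots+\omega_n$ vanish at $\omega^0\in\mathbb R^n$, and let $\mathcal O$ be the ring of real-analytic germs at $\omega^0$. Let finitely many pairs $(\Lambda,h)$ be given, with $\emptyset\ne\Lambda\subset L$ and $h\in\mathcal O$. For $x>0$ let*
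$$
g=\sum_{r=1}^Rx^{\beta_r}g_r,\qquad g_r\in\mathcal O .
$$
*Assume that $\beta_1<\beta_r$ for $r>1$, that $\beta_1\notin\{0,1,2,\dots\}$, and that $g_1\not\equiv0$ on $\{x=0\}$. Then there is a nonempty open set of points $\omega$ near $\omega^0$, with $x>0$, at each of which there exist real polynomials $P_1,\dots,P_n$ such that*
$$
P_\Lambda h(\omega)=0\ \text{ for all the given pairs},\qquad P_Lg(\omega)\ne0 .
$$

*Proof.* We construct monic polynomials $P_l$ with coefficients in $\mathcal O$. In forming $P_\Lambda$ we place all coefficients to the left of all derivatives. Evaluation at a point then amounts to freezing the coefficients there.

Suppose that $P_1,\dots,P_{l-1}$ have been chosen. Let $Y_m$ be the vector with entries $P_{\Lambda\setminus\{l\}}\partial_l^mh$, indexed by the pairs with $\max\Lambda=l$. Since $\mathcal O$ is Noetherian, the submodules generated by $Y_0,\dots,Y_m$ stabilize. Hence $Y_{d_l}=\sum_{m<d_l}c_mY_m$ for some $d_l$ and some $c_m\in\mathcal O$. Put $P_l(X)=X^{d_l}-\sum_{m<d_l}c_mX^m$. After $n$ steps, $P_\Lambda h=0$ for all pairs.

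Let $d=\sum d_l$. The operator $P_L$ equals $\partial_1^{d_1}\cdots\partial_n^{d_n}$ plus terms of order less than $d$. Therefore
$$
x^{d-\beta_1}P_Lg\longrightarrow\beta_1(\beta_1-1)\cdots(\beta_1-d+1)\,g_1|_{x=0}\qquad(x\downarrow0).
$$
The limit is not identically zero, so $P_Lg\ne0$ on a nonempty open set. ∎

## 3. Main results

We first prove existence and expand the terminal state in multilinear terms. We then show that each term can be controlled separately.

Fix $b>a$. For a word $w=i_1\dots i_m$ in the letters $1,\dots,p$, put $\delta_w=\delta_{i_m}\circ\dots\circ\delta_{i_1}$. The empty word gives the identity. An *address* is a pair $\ell=(w,j)$ with $1\le j\le q$, and we write $\gamma_\ell=\sigma_j\circ\delta_w$. The hypotheses are the following.

**(H$_1$)** Each $B_j$ is bounded from $U$ to every $H_k$. For every $k$ there is $k'$ such that each $F_S$ is analytic on $[0,b)$ with values in the bounded multilinear maps $H_{k'}^S\to H_k$.

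**(H$_2$)** The functions $\delta_i,\sigma_j$ are analytic on $[0,b)$ and have positive derivatives. For $t>0$ they satisfy $0<\delta_i(t)<t$ and $0<\sigma_j(t)\le t$. They are *free*: distinct addresses give distinct functions $\gamma_\ell$.

**(H$_3$)** For $\mu=0$ a mild solution $\bar u$ is given. As a function with values in each $H_k$, it is continuous on $[0,b)$ and analytic on $(0,b)$.

**(H$_4$)** Either $A$ is bounded, or $A=A^*\ge0$ and the following holds for the spaces $X_\rho=D(e^{\rho\sqrt A})$. For some $\rho_0>0$, each $B_j:U\to X_{\rho_0}$ is bounded and $\bar u(J)$ is bounded in $X_{\rho_0}$. For every $\rho>0$ there is $\rho'>0$ such that the maps $F_S(t):X_\rho^S\to X_{\rho'}$ are bounded uniformly on $J$.

We call $a$ *regular* if, for every address $\ell$ and every $t\in(0,b)$, at most one address $\ell'$ satisfies $\gamma_{\ell'}(t)=\gamma_\ell(a)$.

Under (H$_2$), all but countably many $a$ are regular. Indeed, two distinct functions $\gamma_{\ell'},\gamma_{\ell''}$ agree at only countably many points. Their values at these points, over all pairs of addresses, form a countable set. Its preimage under each injective map $\gamma_\ell$ is again countable.

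Hypothesis (H$_3$) holds at any equilibrium in $\mathcal D$. For $\alpha<1$ it is also automatic when $F$ loses no derivatives.

**Theorem 3.1.** *Let $\alpha<1$ and assume (H$_2$). Let $Y$ be a Banach space, continuously embedded in $H$, on which $Q$ is a $C_0$-semigroup. Suppose that each $F_S$ is analytic on $[0,b)$ with values in the bounded multilinear maps $Y^S\to Y$. Then for $u_0\in Y$ and $\mu=0$ there is exactly one mild solution in $C([0,b),Y)$, and it is analytic on $(0,b)$.*

*In particular, if (H$_1$) holds with $k'=k$ for all large $k$, then (H$_3$) holds for every $u_0\in\mathcal D$.*

*Proof.* *Step 1.* For large $C$ and small $r,\theta$, every $\delta_i$ maps
$$
\Omega=\{t\in\mathbb C:\ 0<|t|<r,\ |\arg t|<\theta e^{-C|t|}\}
$$
into itself. If $\delta_i'(0)<1$, then near zero $|\delta_i(t)|\le c|t|$ with $c<1$, and $|\arg\delta_i(t)|\le(1+C_1|t|)|\arg t|$. It suffices to take $C\ge C_1/(1-c)$. If $\delta_i'(0)=1$, then $\delta_i(t)=t\exp(-ct^m+\cdots)$, with $c>0$ and real coefficients. In a small narrow sector this map increases neither $|t|$ nor $|\arg t|$.

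The set $\Omega$ is also invariant under $t\mapsto st$ for $0<s\le1$. Write $\mathcal Kf(t)=t\int_0^1K(st)f((1-s)t)\,ds$. By Lemma 2.3(2), this operator has norm $O(r^\alpha)$ on bounded holomorphic functions $\Omega\to Y$. For small $r$, the contraction principle gives a holomorphic solution on $\Omega$. The same estimate on a short real interval gives local uniqueness.

*Step 2.* Suppose the solution is known and analytic on $(0,t_1)$. Let $t_2\le b$ be maximal such that $\max_i\delta_i<t_1$ on $[0,t_2)$. The right-hand side $f$ of (1.1) is then determined and continuous on $[0,t_2)$, and analytic on $(0,t_2)$. For $0<\eta<t<t_2$,
$$
\mathcal Kf(t)=\int_0^\eta K(t-s)f(s)\,ds+(t-\eta)\int_0^1K(s(t-\eta))f(t-s(t-\eta))\,ds,
$$
and both terms are analytic in $t$. Since no $\delta_i$ has a positive fixed point, repeating this step exhausts $[0,b)$. ∎

From now on we assume (H$_1$)–(H$_3$). For $0<\tau<a$, let $\mathcal U_\tau$ be the space of controls in $C^\infty(J,U)$ that vanish on $[0,\tau]$, and let $\mathcal U_0=\bigcup_{\tau>0}\mathcal U_\tau$. For $\mu\in\mathcal U_0$, the method of steps gives exactly one mild solution $u\in C(J,\mathcal D)$ that equals $\bar u$ near zero. We always use this solution, and we put $\Psi(\mu)=u(a)$.

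**Definition 3.2.** For $0\le\tau<a$, the *reachable set* is $\mathfrak R_\tau=\Psi(\mathcal U_\tau)$. The system is *approximately controllable* if $\overline{\mathfrak R_0}=H$. A point $y\in H$ is *finite-approximately reachable* with $\mathcal U_\tau$ if, for every $\varepsilon>0$ and every bounded linear map $\pi:H\to\mathbb R^m$, some $\mu\in\mathcal U_\tau$ satisfies
$$
\|\Psi(\mu)-y\|<\varepsilon,\qquad \pi\Psi(\mu)=\pi y .
$$

To expand $\Psi$, define multilinear maps $G_S(t)$ by
$$
F\big(t,(\bar u(\delta_i(t))+x_i)_i\big)=\sum_SG_S(t)[x_i]_{i\in S}.
$$

A *tree* $T$ is a finite nonempty set of words, called nodes, that is closed under taking prefixes. Each maximal word $w$ carries a label $j\in\{1,\dots,q\}$. The resulting addresses $(w,j)$ are the *leaves*. They form a set $L(T)$, which determines $T$. We write $|T|$ for the number of nodes. For a non-maximal node, put $S(w)=\{i:wi\in T\}$.

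Given inputs $\nu=(\nu_\ell)_{\ell\in L(T)}$ in $\mathcal U_\tau$, with $\tau>0$, define $v_w\in\mathcal X_\tau$ recursively by
$$
v_w=\begin{cases}\mathcal K\big(B_j\,\nu_{(w,j)}\circ\sigma_j\big)&\text{if }(w,j)\in L(T),\\[2pt] \mathcal K\big(G_{S(w)}[v_{wi}\circ\delta_i]_{i\in S(w)}\big)&\text{otherwise.}\end{cases}
$$
Let $v_T[\nu]$ be the function at the empty word, and put $\Psi_T[\nu]=v_T[\nu](a)$. These maps are multilinear in the inputs.

The function $v_T[\nu]$ vanishes on $J$ unless $\gamma_\ell(a)>\tau$ for all leaves $\ell$. The trees with this property form a finite set $\mathcal T_\tau$, because $t-\delta_i(t)$ has a positive minimum on $[\tau,a]$. By multilinearity, $\sum_Tv_T[\mu,\dots,\mu]$ solves the integral equation for $u-\bar u$. Hence
$$
\Psi(\mu)=\bar u(a)+\sum_{T\in\mathcal T_\tau}\Psi_T[\mu,\dots,\mu],\qquad\mu\in\mathcal U_\tau. \tag{3.1}
$$

We can equally expand around the solution with control $\mu\in\mathcal U_\tau$. We mark the resulting objects by a superscript $\mu$. Then
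$$
\Psi(\mu+\nu)=\Psi(\mu)+\sum_{T\in\mathcal T_\tau}\Psi^\mu_T[\nu,\dots,\nu], \tag{3.2}
$$
$$
\Psi_T^\mu[(\nu_\ell)]=\sum_{L(T')\supset L(T)}\Psi_{T'}[(\nu_\ell);\mu]. \tag{3.3}
$$
In (3.3), every additional leaf of $T'$ receives the input $\mu$. To see this formula, write $G_S^\mu$ as the sum of the $G_{S'}$ with $S'\supset S$, where the extra slots contain $(u-\bar u)\circ\delta_i$. Then expand $u-\bar u$ in trees.

We next attach a symbol to each tree. For positive integers $\mathbf k=(k_w)_{w\in T}$, define $\Psi_{T,\mathbf k}$ by replacing $\mathcal K$ at each node $w$ with $(-A)^{k_w-1}I^{k_w\alpha}$. Write the integration variable at $w$ as $\delta_w(a-x_w)$, where $x_w$ is the sum of new variables $r_{w'}\ge0$ over all prefixes $w'$ of $w$, including $w$. The kernel at $w$ becomes
$$
\frac1{\Gamma(k_w\alpha)}\big(\delta_w(a-x_w+r_w)-\delta_w(a-x_w)\big)^{k_w\alpha-1}\delta_w'(a-x_w).
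$$
This is $r_w^{k_w\alpha-1}/\Gamma(k_w\alpha)$ times a positive analytic function. Writing $x_\ell=x_w$ for a leaf $\ell=(w,j)$, we obtain
$$
\Psi_{T,\mathbf k}[\nu]=\int_\Delta\prod_{w\in T}\frac{r_w^{k_w\alpha-1}}{\Gamma(k_w\alpha)}\;M_{\mathbf k}(r)\big[\nu_\ell(\gamma_\ell(a-x_\ell))\big]_{\ell\in L(T)}\,dr. \tag{3.4}
$$
Here $\Delta=\{r\ge0:\ x_\ell<a\text{ for all }\ell\}$ is convex, and the integrand is supported in a compact subset of $\Delta$. The function $M_{\mathbf k}$ is analytic on $\Delta$, with values in the bounded multilinear maps $U^{L(T)}\to H$. Its value $M_{\mathbf k}(0)$ is a positive multiple of the composition, along $T$, of the maps
$$
(-A)^{k_w-1}B_j\quad\text{at the leaves},\qquad(-A)^{k_w-1}G_{S(w)}(\delta_w(a))\quad\text{at the other nodes}. \tag{3.5}
$$

Let $\sum_{\mathbf m}M_{\mathbf k,\mathbf m}r^{\mathbf m}$ be the Taylor series of $M_{\mathbf k}$ at $0$. For $z\in\mathbb C^{L(T)}$, let $z_w$ be the sum of the $z_\ell$ over the leaves that descend from $w$. Then $\sum_\ell z_\ell x_\ell=\sum_wz_wr_w$. The *symbol of degree $\beta$* is the finite sum
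$$
\mathfrak s_{T,\beta}(z)=\sum_{|\mathbf k|\alpha+|\mathbf m|=\beta}M_{\mathbf k,\mathbf m}\prod_{w\in T}\frac{\Gamma(k_w\alpha+m_w)}{\Gamma(k_w\alpha)}\,z_w^{-k_w\alpha-m_w}. \tag{3.6}
$$
It is holomorphic where all $\operatorname{Re}z_\ell>0$. It extends holomorphically across each point $i\omega$ with $\omega$ real and all $\omega_w\neq0$. The possible degrees form a discrete set with least element $|T|\alpha$. The same formula defines $\mathfrak s^\mu_{T,\beta}$ from the smooth kernels $M^\mu_{\mathbf k}$.

**Lemma 3.3.** *Let $a$ be regular, $T\in\mathcal T_\tau$ and $L=L(T)$. For every $\omega\in\mathbb R^L$ outside a finite union of hyperplanes, there are cutoff functions $\chi_\ell$, vanishing on $[0,\tau]$, with the following property. Given real polynomials $P_\ell$, real numbers $\theta_\ell$ and vectors $f_\ell\in U$, put*
$$
\nu_\ell(s)=\chi_\ell(s)\,P_\ell(\partial/\partial\omega_\ell)\cos\big(\lambda\omega_\ell(\gamma_\ell^{-1}(s)-a)+\theta_\ell\big)f_\ell,\qquad \ell\in L. \tag{3.7}
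$$
*Then, for all $\mu\in\mathcal U_\tau$ and $T'\in\mathcal T_\tau$, the following hold as $\lambda\to\infty$.*

1. *If $\kappa:L(T')\to L$ satisfies $\kappa(\ell)\neq\ell$ for some $\ell$, then $\Psi^\mu_{T'}[(\nu_{\kappa(\ell)})_\ell]=O(\lambda^{-\infty})$.*
2. *If $\Lambda=L(T')\subset L$, then, with $\epsilon\omega=(\epsilon_\ell\omega_\ell)_{\ell\in\Lambda}$,*
$$
\Psi^\mu_{T'}[(\nu_\ell)_\ell]\sim2^{-|\Lambda|}\sum_\beta\lambda^{-\beta}\sum_{\epsilon\in\{\pm1\}^\Lambda}e^{i\epsilon\cdot\theta}\,P_\Lambda\big(\mathfrak s^\mu_{T',\beta}(i\epsilon\omega)\big)[f_\ell]_{\ell\in\Lambda}.
$$

*Proof.* Take $\chi_\ell$ equal to one near $\gamma_\ell(a)$, with a small interval as its support. Split each cosine into two exponentials. There are finitely many triples $(T',\kappa,\epsilon)$, where $T'\in\mathcal T_\tau$, $\kappa:L(T')\to L$ is any map, and $\epsilon\in\{\pm1\}^{L(T')}$. For each triple put
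$$
Z=\{t\in J:\gamma_\ell(t)\in\operatorname{supp}\chi_{\kappa(\ell)}\text{ for all }\ell\in L(T')\},
$$
$$
\varphi=\sum_{\ell\in L(T')}\epsilon_\ell\,\omega_{\kappa(\ell)}\big(\gamma_{\kappa(\ell)}^{-1}\circ\gamma_\ell-a\big).
$$

Consider the equations $\gamma_\ell(t_0)=\gamma_{\kappa(\ell)}(a)$ for $\ell\in L(T')$. If they have no common solution in $J$, then $Z$ is empty once the supports are small. Otherwise the solution $t_0$ is unique, and $Z$ shrinks to $\{t_0\}$ with the supports.

In the second case $\kappa$ is injective, because $a$ is regular. Thus $\varphi'(t_0)$ is a nonzero linear form in $\omega$. Exclude the kernels of these finitely many forms, and then shrink the supports. For every triple we then have $\varphi'\ne0$ on $Z$, and $a\notin Z$ unless $t_0=a$.

A multilinear product of waves is a wave on the intersection of their intervals, and its phase is the sum of their phases. Composition with $\delta_i$ or $\sigma_j$ pulls back both the interval and the phase. Each branch of a tree in $\mathcal T_\tau$ is again a tree in $\mathcal T_\tau$. Induction on the tree, using Lemma 2.6, therefore shows that the output belonging to $(T',\kappa,\epsilon)$ is a wave with phase $\varphi$ on $Z$.

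Its value at $a$ is thus $O(\lambda^{-\infty})$ unless $t_0=a$. If $t_0=a$, regularity forces $\kappa(\ell)=\ell$ for all $\ell$. This proves (1).

In case (2), Lemma 2.6 allows us to replace $\mathcal K$ by its series at every node. Hence $\Psi^\mu_{T'}\sim\sum_{\mathbf k}\Psi^\mu_{T',\mathbf k}$ on these inputs. In (3.4), the oscillating factor is $\exp(-i\lambda\sum_w(\epsilon\omega)_wr_w)$. The excluded forms include all nonempty signed partial sums of the $\omega_\ell$, so every $(\epsilon\omega)_w$ is nonzero. Lemma 2.4, differentiated in $\omega$, gives (2). ∎

The symbols involve only Taylor coefficients at finitely many times. The next lemma shows that they nevertheless detect the whole term $\Psi_T$.

**Lemma 3.4.** *Let $\alpha$ be irrational and assume (H$_4$). If $\phi\in H$ is orthogonal to all values of all symbols $\mathfrak s_{T,\beta}$ of a tree $T$, then $\langle\Psi_T[\nu],\phi\rangle=0$ for all inputs in $\mathcal U_0$.*

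*Proof.* *Step 1.* Fix the inputs and an integer $N$. Replace $M_{\mathbf k}(r)$ by $M_{\mathbf k}(\eta r)$ in (3.4), sum over $|\mathbf k|=N$, and pair with $\phi$. The result $\Phi(\eta)$ is analytic on $[0,1]$.

The $m$-th Taylor coefficient of $\Phi$ at zero is the integral of the inputs against a tempered measure on $[0,\infty)^{L(T)}$. This measure takes values in a finite-dimensional space of multilinear forms. It is the image, under $r\mapsto(x_\ell)$, of
$$
\sum_{|\mathbf k|=N,\ |\mathbf m|=m}\langle M_{\mathbf k,\mathbf m},\phi\rangle\prod_w\frac{r_w^{k_w\alpha+m_w-1}}{\Gamma(k_w\alpha)}\,dr .
$$
Since $\alpha$ is irrational, $N\alpha+m$ determines $N$ and $m$. The Laplace transform of the measure is therefore $\langle\mathfrak s_{T,N\alpha+m},\phi\rangle=0$, and the measure vanishes. Hence $\Phi(1)=0$, that is,
$$
\sum_{|\mathbf k|=N}\langle\Psi_{T,\mathbf k}[\nu],\phi\rangle=0\quad\text{for every }N. \tag{3.8}
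$$
If $A$ is bounded, the series $\sum_k(-A)^{k-1}I^{k\alpha}$ converges absolutely to $\mathcal K$ on $C(J,H)$, and the lemma follows.

*Step 2.* Assume the second alternative of (H$_4$). For $z\in\Sigma$ and $N\ge1$,
$$
\Big|E_{\alpha,\alpha}(-z)-\sum_{k<N}\frac{(-z)^k}{\Gamma(k\alpha+\alpha)}\Big|\le C^NN^{-\alpha N}|z|^N(1+|z|)^{1/\alpha}. \tag{3.9}
$$
Indeed, $(|z|N^{-\alpha})^NE_{\alpha,\alpha}(N^\alpha)$ bounds the tail of the series when $|z|\le N^\alpha$, and it bounds the partial sum when $|z|\ge N^\alpha$. Lemma 2.3(4) then gives (3.9).

For $\zeta\in\Sigma$ with $|\zeta|\le1$, let $\mathcal K_\zeta$ be convolution with $t^{\alpha-1}E_{\alpha,\alpha}(-\zeta t^\alpha A)$. As an operator $C(J,X_\rho)\to C(J,X_{\rho/2})$, it is bounded and continuous in $\zeta$, and holomorphic at interior points. We have
$$
\sup_{x\ge0}x^N(1+x)^{1/\alpha}e^{-\rho\sqrt x/2}\le C^{N+1}N!^2 .
$$
By (3.9) and the spectral theorem, $\mathcal K_\zeta\sim\sum_{k\ge0}\zeta^k(-A)^kI^{(k+1)\alpha}$. The $N$-th coefficient, and the $N$-th remainder divided by $|\zeta|^N$, are at most $C^{N+1}N!^{2-\alpha}$. Since $k!\,l!\le(k+l)!$, bounds of this form persist under composition and under bounded multilinear maps.

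Let $\psi(\zeta)$ be $\langle\Psi_T[\nu],\phi\rangle$ with $\mathcal K_\zeta$ in place of $\mathcal K$ at every node, the maps $G_S$ being unchanged. By (H$_4$), after finitely many reductions of $\rho$, the function $\psi$ has an expansion with the above bounds. Its coefficients vanish by (3.8). Optimizing in $N$ gives
$$
|\psi(\zeta)|\le C\exp\big(-c|\zeta|^{-1/(2-\alpha)}\big).
$$
Thus $s\mapsto\psi(s^{\alpha-2})$ is holomorphic for $\operatorname{Re}s>1$, continuous up to the boundary, and $O(e^{-c|s|})$. A nonzero bounded holomorphic function on a half-plane has a convergent logarithmic Poisson integral over the boundary, and this decay makes that integral diverge. So the function is zero, and $\psi(1)=0$. ∎

We now single out the directions in which every terminal state can be moved. Fix $\tau>0$. A *family* is a continuous map $\xi\mapsto\mu_\xi$ from a compact metric space $\Xi$ into a finite-dimensional subspace of $\mathcal U_\tau$. By (3.1), $\Psi(\mu_\xi)$ is continuous in $\xi$.

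A continuous map $y:\Xi\to H$ is an *admissible shift* if, for every family $\mu_\xi$ on $\Xi$ and every $\varepsilon>0$, there is a family $\mu'_\xi$ with
$$
\sup_{\xi\in\Xi}\|\Psi(\mu'_\xi)-\Psi(\mu_\xi)-y(\xi)\|<\varepsilon .
$$
Let $V_\tau$ be the set of $y\in H$ such that $c(\cdot)y$ is an admissible shift for every $\Xi$ and every $c\in C(\Xi,\mathbb R)$. Taking $\mu_\xi=0$ shows that $\bar u(a)+V_\tau\subset\overline{\mathfrak R_\tau}$.

**Lemma 3.5.**

1. *$V_\tau$ is a closed subspace, and every continuous map $\Xi\to V_\tau$ is an admissible shift.*
2. *Let $0\le\tau<a$, and let $W$ be a subspace with $\mathfrak R_\tau\subset\bar u(a)+\overline W$. Suppose that each finite-dimensional subspace of $W$ lies in $V_{\tau'}$ for some positive $\tau'\ge\tau$. Then every point of $\bar u(a)+\overline W$ is finite-approximately reachable with $\mathcal U_\tau$.*

*Proof.* Sums and uniform limits of admissible shifts are admissible, so $V_\tau$ is a closed subspace. A continuous map $\Xi\to V_\tau$ is a uniform limit of finite sums $\sum c_i(\xi)y_i$ with $y_i\in V_\tau$. This proves (1).

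For (2), fix $y\in\overline W$, $\pi$ and $\varepsilon$. Since $\pi(W)$ is finite-dimensional, it equals $\pi(\overline W)$. Choose a linear right inverse $R:\pi(W)\to W$ of $\pi$. Using $R$, choose $y'\in W$ with $\pi y'=\pi y$ and $\|y'-y\|<\varepsilon/3$. Let $\Xi\subset\pi(W)$ be a closed ball about zero on which $\|R\xi\|<\varepsilon/3$.

By (1), there is a family in $\mathcal U_\tau$ with
$$
\Psi(\mu_\xi)=\bar u(a)+y'+R\xi+e(\xi),
$$
where $e$ is continuous and as small as we wish. The error lies in $\overline W$. We may therefore assume that $\|e\|<\varepsilon/3$ and that $-\pi e$ maps $\Xi$ into itself. Brouwer's theorem gives $\xi$ with $\xi+\pi e(\xi)=0$. The control $\mu_\xi$ has the required properties for the target $\bar u(a)+y$. ∎

The following proposition is the central step.

**Proposition 3.6.** *Let $a$ be regular and $T\in\mathcal T_\tau$. Suppose that $\Psi_{T'}$ maps inputs from $\mathcal U_\tau$ into $V_\tau$ whenever $L(T')\supsetneq L(T)$. Then the lowest symbol $\mathfrak s_{T,|T|\alpha}$ takes values in $V_\tau+iV_\tau$. If $\alpha$ is irrational, so do all symbols of $T$.*

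*Proof.* Let $\Pi$ be the orthogonal projection onto $V_\tau^\perp$, and identify $L=L(T)$ with $\{1,\dots,n\}$. Suppose that the conclusion fails, and let $\beta$ be the least degree with $\Pi\mathfrak s_{T,\beta}\not\equiv0$. Then either $\alpha$ is irrational or $\beta=|T|\alpha$. Choose $f_\ell\in U$ and $\phi\in V_\tau^\perp$ with
$$
s(z)=\langle\mathfrak s_{T,\beta}(z)[f_\ell]_\ell,\phi\rangle\not\equiv0 .
$$

*Step 1: the branch point.* Put $x=\omega_1+\dots+\omega_n$. Choose $\omega^0$ on $\{x=0\}$ at which no nonempty signed partial sum of the $\omega_\ell$ vanishes, other than $\pm x$. By holomorphy, $s(i\omega)$ is not identically zero on the side $x>0$ of $\omega^0$. So for $\theta=0$ or $\theta=\pi/2$, the function
$$
g(\omega)=\operatorname{Re}\big(e^{i\theta}s(i\omega)\big)
$$
is not identically zero there.

The nodes from which all leaves descend have $\omega_w=x$, and the empty word is one of them. At every other node, $\omega^0_w\ne0$. Group the terms of (3.6) by the sum $k\ge1$ of the $k_w$ over the nodes of the first kind. Discard the groups that contribute zero to $g$, and factor the highest power of $x$ out of the others. We obtain a nonempty finite sum
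$$
g=\sum_kx^{-k\alpha+n_k}g_k,
$$
where $n_k\in\mathbb Z$, the $g_k$ are analytic at $\omega^0$, and $g_k\not\equiv0$ on $\{x=0\}$.

If $\alpha$ is irrational, these exponents are distinct and none is an integer. If $\beta=|T|\alpha$, then $g$ is a nonzero multiple of $\prod_w|\omega_w|^{-\alpha}$, so there is a single, negative exponent. In both cases $g$ satisfies the hypothesis of Lemma 2.7.

*Step 2: choice of the controls.* Consider a tree $T'$ with $\Lambda=L(T')\subset L$ and signs $\epsilon\in\{\pm1\}^\Lambda$. Exclude only the case in which $\Lambda=L$ and all signs are equal. The monomials
$$
\prod_{w\in T'}\big(i(\epsilon\omega)_w\big)^{-k_w\alpha-m_w},\qquad|\mathbf k|\alpha+|\mathbf m|\le\beta,
$$
are analytic at $\omega^0$. Pair their real and imaginary parts with $\Lambda$. This gives finitely many pairs in total.

Lemma 2.7 provides $\omega$ and $P_1,\dots,P_n$ such that each of these monomials is annihilated at $\omega$ by its operator $P_\Lambda$, while $P_Lg(\omega)\ne0$. Since $\omega$ may be chosen from an open set, we take it outside the hyperplanes of Lemma 3.3.

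Define $\nu_\ell$ by (3.7), with $\theta_1=\theta$ and $\theta_\ell=0$ for $\ell>1$. For $c\in\mathbb R$ put
$$
\nu^{\lambda,c}=c\lambda^\beta\nu_1+\nu_2+\dots+\nu_n .
$$
None of these choices depends on a background control.

*Step 3: the limit.* Let $\mu\in\mathcal U_\tau$. Insert $\nu^{\lambda,c}$ in (3.2) and expand by multilinearity. Three kinds of terms occur.

The terms covered by Lemma 3.3(1) tend to zero, even after multiplication by powers of $\lambda^\beta$.

The terms covered by Lemma 3.3(2) with $\Lambda\ne L$ are $o(\lambda^{-\beta})$ by Step 2. They carry the factor $c\lambda^\beta$ at most once, so they also tend to zero.

The remaining term is $c\lambda^\beta\Psi^\mu_T[(\nu_\ell)]$. By (3.3) and the hypothesis, $\Pi\Psi_T^\mu=\Pi\Psi_T$. In the expansion of $\Pi\Psi_T$, the degrees below $\beta$ vanish by minimality. At degree $\beta$, only the two constant sign patterns survive, and their contributions are complex conjugates. Therefore
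$$
\Pi\big(\Psi(\mu+\nu^{\lambda,c})-\Psi(\mu)\big)\longrightarrow c\,y, \tag{3.10}
$$
where
$$
y=2^{1-n}P_L\operatorname{Re}\big(e^{i\theta}\,\Pi\mathfrak s_{T,\beta}(i\omega)[f_\ell]_\ell\big)\in V_\tau^\perp .
$$
The vector $y$ does not depend on $\mu$, and $\langle y,\phi\rangle=2^{1-n}P_Lg(\omega)\ne0$.

*Step 4: the contradiction.* When $\mu$ is restricted to a finite-dimensional subspace, the left side of (3.10) is a polynomial in $(\mu,c)$ whose degree is bounded independently of $\lambda$. The convergence is therefore uniform on bounded sets.

Given a family $\mu_\xi$ and a continuous function $c(\xi)$, put $\mu'_\xi=\mu_\xi+\nu^{\lambda,c(\xi)}$. For large $\lambda$, the error $\Psi(\mu'_\xi)-\Psi(\mu_\xi)-c(\xi)y$ has a uniformly small component in $V_\tau^\perp$. Its component in $V_\tau$ is continuous in $\xi$, so Lemma 3.5(1) removes it to any accuracy. Thus $y\in V_\tau$. This is impossible, since $y\in V_\tau^\perp$ and $y\neq0$. ∎

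**Theorem 3.7.** *Assume (H$_1$)–(H$_4$). Let $\alpha$ be irrational, $a$ regular, and $0\le\tau<a$. Let $\mathcal E_\tau$ be the closed linear span of $\mathfrak R_\tau-\bar u(a)$. Then*
$$
\overline{\mathfrak R_\tau}=\bar u(a)+\mathcal E_\tau ,
$$
*and every point of this affine subspace is finite-approximately reachable with $\mathcal U_\tau$. In particular, if $\dim H<\infty$, then $\mathfrak R_\tau=\bar u(a)+\mathcal E_\tau$.*

*Proof.* Let $\tau>0$. We show by downward induction on the number of leaves that every $\Psi_T$ with $T\in\mathcal T_\tau$ maps inputs from $\mathcal U_\tau$ into $V_\tau$. The induction can start because $\mathcal T_\tau$ is finite and all other trees contribute zero.

Suppose the claim holds for trees with more leaves than $T$. By Proposition 3.6, every $\phi\in V_\tau^\perp$ is orthogonal to all symbols of $T$. By Lemma 3.4, it is orthogonal to the values of $\Psi_T$. This proves the claim for $T$.

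By (3.1), $\mathcal E_\tau\subset V_\tau$. Lemma 3.5(2) with $W=\mathcal E_\tau$ gives the theorem for $\tau>0$. For $\tau=0$, apply the same lemma to the nested union $W=\bigcup_{\tau'>0}\mathcal E_{\tau'}$, whose closure is $\mathcal E_0$. In finite dimension, take $\pi$ injective. ∎

**Corollary 3.8.** *Under the hypotheses of Theorem 3.7, the following are equivalent.*

1. *The system is approximately controllable.*
2. *There is no $\phi\ne0$ for which $\langle u(a),\phi\rangle$ is independent of the control.*
3. *No $\phi\ne0$ is orthogonal to all values of all the symbols (3.6).*

*These conditions hold if the linearization along a single controlled trajectory is approximately controllable. If $\dim H<\infty$, they are equivalent to $\mathfrak R_0=H$, and also to $\mathfrak R_0$ having an interior point.*

*Proof.* By Theorem 3.7, conditions (1) and (2) both say that $\mathcal E_0=H$. The proof of that theorem shows that the real and imaginary parts of every symbol value lie in some $V_\tau\subset\mathcal E_0$. Lemma 3.4 and (3.1) show that they span a dense subspace of $\mathcal E_0$. This gives the equivalence with (3).

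The reachable set of the linearization at a control $\mu$ consists of the directional derivatives of $\Psi$ at $\mu$, and these lie in $\mathcal E_0$. The last assertion follows from $\mathfrak R_0=\bar u(a)+\mathcal E_0$. ∎

**Remark.** Controls in $\mathcal U_\tau$ leave $u|_{[0,\tau]}$ unchanged. Theorem 3.7 therefore also covers a nonlocal condition $u(0)=u_0+h(u)$ in which $h$ depends only on $u|_{[0,\tau]}$. One needs a solution $\bar u$ of that problem satisfying (H$_3$) and (H$_4$).

We turn to a criterion that involves neither the delays nor the initial state. Call $S$, and the term $F_S$, *leading* if $|S|\ge2$, $F_S$ is independent of $t$, and $F_{S'}\equiv0$ for all $S'\supsetneq S$.

Let $\mathcal A$ be the smallest subspace of $\mathcal D$ such that
$$
B_jU\subset\mathcal A\ \text{ for all }j,\qquad A\mathcal A\subset\mathcal A,\qquad F_S[\mathcal A,\dots,\mathcal A]\subset\mathcal A\ \text{ for all leading }S .
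$$
Define $\mathcal A_0$ in the same way, omitting the condition on $A$. When $F=0$, the space $\mathcal A$ is Kalman's controllable subspace.

**Theorem 3.9.** *Assume (H$_1$)–(H$_3$), and let $a$ be regular.*

1. *If $\alpha$ is irrational and $\mathcal A$ is dense in $H$, then every point of $H$ is finite-approximately reachable with $\mathcal U_0$. If $\mathcal A_0$ is dense, the same holds for every $\alpha\in(0,1]$.*
2. *Suppose that $\alpha$ is irrational, every nonzero term of $F$ is leading, $\bar u=0$, and (H$_4$) holds. Then $\overline{\mathfrak R_0}=\overline{\mathcal A}$.*

*For a system as in (2), the condition $\overline{\mathcal A}=H$ is thus necessary and sufficient for approximate controllability from all initial states that satisfy (H$_3$).*

*Proof.* Call a tree leading if $S(w)$ is leading at every non-maximal node. For such a tree, $G_{S(w)}=F_{S(w)}$. By (3.5), the values of the maps $M_{\mathbf k}(0)$, over all leading trees and all $\mathbf k$, span $\mathcal A$. Those with $\mathbf k=(1,\dots,1)$ span $\mathcal A_0$.

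Let $T$ be leading. A tree $T'$ with $L(T')\supsetneq L(T)$ has an extra child at some non-maximal node of $T$. The coefficient at that node is zero, so $\Psi_{T'}=0$. Hence Proposition 3.6 applies to $T$ for all small $\tau$. The lowest symbol is $M_{(1,\dots,1)}(0)\prod_wz_w^{-\alpha}$. It follows that each finite-dimensional subspace of $\mathcal A_0$ lies in $V_\tau$ for small $\tau$.

If $\alpha$ is irrational, then
$$
\mathfrak s_{T,N\alpha}(z)=\sum_{|\mathbf k|=N}M_{\mathbf k}(0)\prod_wz_w^{-k_w\alpha}
$$
takes values in $V_\tau+iV_\tau$. Every non-maximal node has at least two children, so the linear forms $z_w$ are pairwise non-proportional. Analytic continuation around the single hyperplane $z_w=0$ multiplies the monomial with index $\mathbf k$ by $e^{-2\pi ik_w\alpha}$. Different indices give different systems of multipliers, so the monomials are linearly independent. Thus every $M_{\mathbf k}(0)$ takes values in $V_\tau$. Each finite-dimensional subspace of $\mathcal A$ therefore lies in $V_\tau$ for small $\tau$.

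Lemma 3.5(2) now proves (1).

In case (2), we have just shown that $\overline{\mathcal A}\subset\overline{\mathfrak R_0}$. Since $\bar u=0$, we have $G_S=F_S$ for all $S$. So every $M_{\mathbf k}(r)$ is a scalar multiple of $M_{\mathbf k}(0)$ and takes values in $\mathcal A$. Lemma 3.4 and (3.1) give $\mathfrak R_0\subset\overline{\mathcal A}$. ∎

Neither irrationality nor freeness can be removed from Theorem 3.7.

**Theorem 3.10.**

1. *Let $\alpha\in(0,1]$ be rational, and let $\delta_1,\delta_2$ and $\sigma_1(t)=t$ satisfy (H$_2$). There is a finite-dimensional system satisfying (H$_1$)–(H$_4$), with $\bar u=0$, such that for all but countably many $a$ the set $\overline{\mathfrak R_0}$ is not an affine subspace.*
2. *Let $\alpha\in(0,1]$ and $\delta_i(t)=c_it$, with $0<c_1<c_2<1$. There is an autonomous multi-affine system in $\mathbb R^4$ for which $\overline{\mathfrak R_0}$ is not an affine subspace for any $a$.*

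*Proof.* (1) Write $\alpha=m/r$ with positive integers $m,r$.

*Step 1.* For smooth scalar functions $y,\tilde y$, consider
$$
f(y,\tilde y)(t)=\sum_{0\le j,k\le N}c_{jk}(t)\,y^{(mj)}(\delta_1(t))\,\tilde y^{(mk)}(\delta_2(t)).
$$
We choose analytic coefficients $c_{jk}$, not all zero, that make $f$ an exact $m$-th derivative. Put $Y=y\circ\delta_1$ and $\tilde Y=\tilde y\circ\delta_2$. The chain and product rules give
$$
f=\sum_{s=0}^{mN}\frac{d^s}{dt^s}\Big(Y\sum_{k=0}^{2mN}e_{sk}\tilde Y^{(k)}\Big).
$$
Each $e_{sk}$ is a linear differential expression in the unknown coefficients, of order at most $mN$ and with analytic coefficients.

We impose the $m(2mN+1)$ equations $e_{sk}=0$ with $s<m$. Take $N$ so large that $m(2mN+1)<(N+1)^2$. Substitute $c_{jk}=\sum_{l=0}^Rc_{jkl}\,h^{(l)}$, and require the coefficient of every derivative of $h$ to vanish. This gives at most $m(2mN+1)(R+mN+1)$ homogeneous linear equations for $(N+1)^2(R+1)$ unknowns, over the integral domain of analytic functions on $[0,b)$. For large $R$ there is a nonzero solution. A suitable polynomial $h$ then gives $(c_{jk})\ne0$.

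Consequently $f=\frac{d^m}{dt^m}C$, where for some $n$
$$
C(y,\tilde y)(t)=\sum_{0\le j,k<n}C_{jk}(t)\,y^{(j)}(\delta_1(t))\,\tilde y^{(k)}(\delta_2(t)).
$$
The $C_{jk}$ are analytic and not all zero.

*Step 2.* Take $U=\mathbb R^{n+1}$. The state consists of vectors $x_1,\dots,x_{r(N+1)}\in\mathbb R^{n+1}$ and square matrices $X_1,\dots,X_r$ of size $n+1$, all initially zero. Write $y=x_{r(N+1)}$, with components $y_i$, and impose
$$
{}^CD^\alpha_tx_1=\mu,\quad{}^CD^\alpha_tx_{s+1}=x_s,\qquad{}^CD^\alpha_tX_1=\big(f(y_i,y_{i'})\big)_{i,i'},\quad{}^CD^\alpha_tX_{s+1}=X_s .
$$
Since $y^{(mj)}=x_{r(N+1-j)}$, this system has the form (1.1) with $F$ bilinear. Because $I^{r\alpha}=I^m$, we have $X_r=(C(y_i,y_{i'}))_{i,i'}$. This matrix has rank at most $n$, so it is singular.

For all but countably many $a$, we have $\delta_1(a)\ne\delta_2(a)$ and some $C_{jk}(a)\ne0$. The derivatives of $y$ at the two points $\delta_i(a)$ can be prescribed freely. Hence $X_r(a)$ attains every matrix of rank at most one. If $\overline{\mathfrak R_0}$ were affine, its $X_r$-component would contain all matrices, which is false.

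(2) With zero initial data, take
$$
{}^CD^\alpha_tx=\mu,\qquad{}^CD^\alpha_ty_i=x(c_it)\quad(i=1,2),\qquad{}^CD^\alpha_tz=y_2(c_1t)\,y_1(c_2t).
$$
Then $y_i(t)=c_i^{-\alpha}(I^\alpha x)(c_it)$, so the last right-hand side equals $(c_1c_2)^{-\alpha}\big((I^\alpha x)(c_1c_2t)\big)^2$. The attainable values of $z(a)$ form the half-line $[0,\infty)$. ∎

## 4. Examples

Both examples use the delay arguments $\delta_k(t)=\sin(t/k)$ of [8], with $b=\pi/2$ and $a$ regular.

Distinct words give distinct compositions of these maps. Indeed, a nonempty composition is an entire function $h(\sin(t/i_1))$, where $h$ is the composition of the remaining maps and is injective on $[-1,1]$. Its least period is $2\pi i_1$. So the composition determines $i_1$, then $h$, and by induction the whole word. The identity is not periodic. Thus (H$_2$) holds both for $q=1$, $\sigma_1(t)=t$, and for $\sigma_j(t)=\sin(t/j)$.

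**Example 4.1.** On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, consider the logistic subdiffusion equation
$$
\frac{\partial^\alpha u}{\partial t^\alpha}=\frac{\partial^2u}{\partial x^2}+u(x,\sin t)\big(1-u(x,\sin(t/2))\big)+g(x)\mu(t). \tag{4.1}
$$
Here $\alpha$ is irrational, $g$ is real-analytic, and $\mu$ is scalar. We prove the following.

*Equation (4.1) is approximately controllable in $L^2(\mathbb T)$ from every smooth initial state if and only if no reflection and no nontrivial rotation of $\mathbb T$ leaves $g$ invariant.*

The spaces $H_k=H^{2k}(\mathbb T)$ are algebras for $k\ge1$. Hence (H$_1$) holds, and Theorem 3.1 gives (H$_3$) for every smooth $u_0$. If $g$ has a symmetry, every solution starting from zero shares it. This proves necessity.

Conversely, $\mathcal A$ is the smallest algebra that contains $g$ and is invariant under $d^2/dx^2$. Suppose that it does not separate two points $x\ne y$. Then all even derivatives of $g$ and of $g^2$ agree at $x$ and $y$. By analyticity,
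$$
g(x+h)^k+g(x-h)^k=g(y+h)^k+g(y-h)^k,\qquad k=1,2,
$$
for all $h$. It follows that
$$
\big(g(x+h)-g(y+h)\big)\big(g(x+h)-g(y-h)\big)=0 .
$$
One factor vanishes identically, so $g$ has a symmetry. In the absence of symmetries, $\mathcal A$ therefore separates points, and it is dense in $L^2(\mathbb T)$ by the Stone–Weierstrass theorem. (For the use of that theorem in saturation arguments, see [4].) Theorem 3.9(1) proves sufficiency.

For instance, $g=\cos x+\sin2x$ gives global approximate controllability, although the linear part reaches only a two-dimensional space from rest. The difference between the two delays is essential. If they are made equal, then $u(1-u)\le1/4$ and $\int g=0$ give
$$
\int_{\mathbb T}u(x,a)\,dx\le\int_{\mathbb T}u_0\,dx+\frac{\pi a^\alpha}{2\Gamma(1+\alpha)}
$$
for every control.

If $u_0$ is analytic, then (H$_4$) holds as well. To see this, use the Banach algebras with squared norms $\sum_n(1+n^2)e^{2\rho|n|}|\hat v(n)|^2$, and apply Theorem 3.1 in one of them with $\rho$ small. By Theorem 3.7, the closure of the reachable set of (4.1) is then an affine subspace for every analytic $g$, symmetric or not.

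**Example 4.2.** The example of [8] couples the $k$-th spatial derivative to the delay argument $\sin(t/k)$. Taking two such derivatives and multiplying them gives
$$
\frac{\partial^\alpha u}{\partial t^\alpha}=\frac{\partial^2u}{\partial x^2}+\partial_xu(x,\sin t)\,\partial_x^2u(x,\sin(t/2))+\sin x\sum_{j=1}^q\mu(\sin(t/j)) \tag{4.2}
$$
on $(0,\pi)$. We impose Dirichlet conditions and $u(x,0)=0$, and take $\bar u=0$.

Here $H_k$ consists of the odd $2\pi$-periodic functions of class $H^{2k}$. The leading term $F_{\{1,2\}}[v,\tilde v]=v'\tilde v''$ is bounded from $H_{k+1}^2$ to $H_k$, so (H$_1$)–(H$_3$) hold. Moreover,
$$
F_{\{1,2\}}[\sin x,\sin nx]=-\frac{n^2}2\big(\sin(n+1)x+\sin(n-1)x\big).
$$
Thus $\mathcal A_0$ contains all sine polynomials. By Theorem 3.9(1), for every $\alpha\in(0,1]$, every state in $L^2(0,\pi)$ is finite-approximately reachable from rest. The linear part of (4.2) reaches only the multiples of $\sin x$.
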